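# A Critical Edge Weight for Cumulant Discrepancies: When Pairwise Data Determine a Latent Unique-Trek LiNGAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee [2026] recovers a minimal latent polytree from a matrix of ratios of pairwise cumulants. We ask when this matrix still determines the graph if the polytree assumption is dropped. We consider linear non-Gaussian models with skewed variables on *unique-trek graphs*, and show that these graphs form the largest identifiable extension of the polytrees that is closed under marginalisation. Suppose that each latent variable has at least $b$ children and absolute correlation at least $\eta$ with each of them. If $\eta^{-4}\le b-b^{-1/2}$, the exact matrix determines the graph among all unique-trek graphs, whatever the depth. If $b$ is a prime power and $\eta^{-4}\ge b+1$, we construct such a model on a rooted tree whose observed bivariate distributions all coincide with those of a unique-trek model in which the observed variables have no common ancestor. The critical correlation is therefore asymptotic to $b^{-1/4}$. For $b=2$ it lies between $0.81$ and $0.83$.

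## 1 Introduction

When many measurements are dependent, a natural explanation is that they share a hidden cause. A competing explanation is that there are many hidden causes, each affecting only some of the measurements. Deciding between the two from observational data is a basic task of causal discovery.

In the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. [2006], higher cumulants carry information about causal structure. They are particularly effective on polytrees [Tramontano et al., 2022]. Building on the axioms of Etesami et al. [2016], Lee [2026] recovers a minimal latent polytree from a *discrepancy matrix*. Each entry of this matrix uses only the second and third cumulants of one pair of observed variables.

That guarantee compares a polytree with other polytrees. We ask how far it extends when the true graph and its rivals may contain undirected cycles. The answer depends on the strength of the edges. With $b$ children per latent variable and edge correlation $\eta$, there is a transition near
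$$b\,\eta^4=1 .$$
Above it, the matrix determines every unique-trek graph within that class. Below it, even complete knowledge of all bivariate distributions can fail to show that a tree has a root.

Lee also reports a critical edge weight in experiments, and attributes it to numerical conditioning. The threshold studied here is a different phenomenon, present with exact arithmetic and unlimited data.

**Related work.** Adams et al. [2021] and Dai et al. [2026] study identifiability and equivalence for general latent graphs through the full mixing matrix. Schkoda et al. [2024] and Cai and Hara [2026] use higher cumulants and assume generic parameters. Our threshold concerns pairwise information and allows the rival model to be non-generic.

Third cumulants of three distinct variables separate a common cause from three pairwise confounders [Robeva and Seby, 2021, Liu et al., 2021]. Huber et al. [2023] describe the combinatorial ambiguity of pairwise shared ancestry. Steudel and Ay [2015] and Kela et al. [2020] show that strong dependence forces common ancestors, using entropy and covariance respectively. The Kesten–Stigum threshold $b\eta^2=1$ governs another question, the sample size needed when the graph is known to be a tree [Mossel et al., 2013].

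For a single latent layer, our uniqueness question reduces to a classical fact about large cliques in clique partitions [Deza, 1974, Naik et al., 1982]. We use that counting argument in Step 2 of the proof of Theorem 5.4. The new difficulty is depth: a rival may replace one hidden cause by many, attached at different levels of the hierarchy.

**Contributions.** All results concern population quantities and assume that every variable has a nonzero third cumulant.

(C1) Unique-trek graphs form the largest identifiable class of minimal latent graphs that contains the polytrees and is closed under marginalisation (Theorem 4.4).

(C2) Within this class, the discrepancy matrix determines the graph if each latent variable has at least $b$ children, with absolute correlations at least $\eta$, and $\eta^{-4}\le b-b^{-1/2}$ (Corollary 5.5). The rival need not satisfy either bound.

(C3) For prime powers $b$ and $\eta^{-4}\ge b+1$, no function of the bivariate distributions has this guarantee (Theorem 6.1 and Corollary 6.2). This locates the critical value of $\eta^{-4}$ within $1$ of $b$.

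**Organisation.** Sections 2 and 3 introduce the model. Section 4 extends the discrepancy to it and proves (C1). Sections 5 and 6 prove the two sides of the threshold, and Section 7 concludes.

## 2 Linear Non-Gaussian Models with Latent Variables

Let $G=(V,E)$ be a directed acyclic graph (DAG) whose vertices are divided into an observed set $O$, of size $p$, and a latent set. Graphs that differ only in the names of latent vertices are identified. We call $G$ *minimal* if every latent vertex has at least two children.

Write $u\preceq v$ if there is a directed path, possibly of length zero, from $u$ to $v$. Then $u$ is an *ancestor* of $v$, and a *proper* ancestor if $u\ne v$. Put
$$D(v)=\{i\in O: v\preceq i\}.$$
In a minimal graph this set is never empty. A *simple trek* between $i$ and $j$ is a pair of directed paths that start at a common vertex, the *top*, end at $i$ and $j$, and share no other vertex.

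**Definition 2.1 (Model).** A *model* on $G$ is a random vector satisfying
$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\varepsilon_v ,\qquad v\in V,$$
such that:

(i) all edge weights $\lambda_{uv}$ are nonzero;

(ii) the $\varepsilon_v$ are independent, centred and non-Gaussian, with variances $\omega_v>0$ and finite third moments $\kappa_v$;

(iii) $\mathbb E[X_v^3]\ne0$ for every $v\in V$.

We write $\Sigma_{uv}=\mathbb E[X_uX_v]$ and $\mathcal C_{uvw}=\mathbb E[X_uX_vX_w]$. Let $\beta_{rv}$ be the sum, over directed paths from $r$ to $v$, of the products of their weights. Then $X_v=\sum_r\beta_{rv}\varepsilon_r$, so
$$\Sigma_{uv}=\sum_r\beta_{ru}\beta_{rv}\omega_r,\qquad \mathcal C_{uvw}=\sum_r\beta_{ru}\beta_{rv}\beta_{rw}\kappa_r. \tag{2.1}$$

## 3 Latent–LiNGAM Unique-Trek Model

**Definition 3.1 (Unique-trek graph).** A minimal DAG is a *unique-trek graph* if any two observed vertices are joined by at most one simple trek. The class of these graphs is denoted by $\mathcal U$.

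Every minimal latent polytree belongs to $\mathcal U$. So does the graph with a separate latent parent for each of the $\binom p2$ observed pairs.

### 3.1 Basic Properties

**Lemma 3.2.** *Let $G$ be minimal. Suppose that, for each pair of observed vertices, all simple treks between them have the same top. Then any two vertices are joined by at most one directed path, and $G\in\mathcal U$.*

*Proof.* Suppose that directed paths are not unique, and fix a topological order. Let $t$ be the last vertex with two directed paths to a common endpoint, and let $z$ be the first such endpoint for $t$. By these choices, the two paths $P,Q$ share only $t$ and $z$. One of them, say $P$, has an interior vertex. Let $a$ be its first interior vertex, and let $R$ be a directed path from $z$ to an observed vertex $j$.

If $a$ is observed, let $i=a$ and let $S$ be the trivial path. Otherwise, let $S$ be a directed path from $a$ to an observed vertex $i$ whose first edge is not on $P$. Directed paths starting at $a$ are unique, so no vertex of $S$ other than $a$ is an ancestor of $j$. Hence $S$ meets $P\cup Q\cup R$ only in $a$.

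We obtain two simple treks between $i$ and $j$. One has top $a$ and reaches $j$ along $P$ and $R$. The other has top $t$ and reaches $j$ along $Q$ and $R$. This contradicts the hypothesis. Directed paths are therefore unique, and a simple trek between two given vertices is determined by its top. □

Thus, for $G\in\mathcal U$, the descendants of any vertex $r$ form a rooted tree $T_r$. If $i,j\in O$ have a common ancestor, we write $\mathrm{LCA}(i,j)$ for the top of their simple trek. It is their lowest common ancestor in every $T_r$ that contains them.

**Lemma 3.3.** *Let $G\in\mathcal U$.*

(a) *The common ancestors of $i,j\in O$ are the ancestors of $\mathrm{LCA}(i,j)$.*

(b) *For every $v$ and $i\in D(v)$, there is $j\in D(v)$ with $\mathrm{LCA}(i,j)=v$.*

(c) *We have $u\preceq v$ if and only if $D(u)\supseteq D(v)$. The family $\{D(v):v\in V\}$ determines $G$.*

*Proof.* Part (a) follows from the preceding paragraph. For (b), take $j=v$ if $v$ is observed. Otherwise, take $j$ below a child of $v$ that is not an ancestor of $i$.

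Parts (a) and (b) give the equivalence in (c). Since directed paths are unique, the edges of $G$ are the covering relations of this order. The observed vertex $i$ corresponds to the smallest member of the family that contains $i$. □

For a model on $G\in\mathcal U$ and $u\preceq v$, equation (2.1) gives $\Sigma_{uv}=\beta_{uv}\Sigma_{uu}$. The correlation along an edge is therefore its weight after all variables are standardised. Define
$$q(u,v)=\operatorname{Corr}(X_u,X_v)^2=\beta_{uv}^2\Sigma_{uu}/\Sigma_{vv}>0 .$$
This quantity is multiplicative along directed paths.

**Lemma 3.4 (Variance budget).** *If $u_1,\dots,u_m$ are pairwise incomparable proper ancestors of $v$, then $\sum_a q(u_a,v)<1$.*

*Proof.* A common ancestor of two of the $u_a$ would have both on its unique path to $v$, making them comparable. Hence $X_{u_1},\dots,X_{u_m},\varepsilon_v$ are independent. Bessel's inequality gives $\sum_aq(u_a,v)+\omega_v/\Sigma_{vv}\le1$. □

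In particular, $q(u,v)<1$ for a proper ancestor $u$. By multiplicativity, distinct ancestors of $v$ with equal values of $q(\cdot,v)$ are incomparable.

## 4 The Discrepancy Matrix Beyond Polytrees

**Definition 4.1 (Cumulant discrepancy, after Lee, 2026, Def. 4.2).** For $i,j\in O$, put
$$\gamma(i,j)=\frac{\mathcal C_{ijj}\,\Sigma_{ii}}{\mathcal C_{iij}\,\Sigma_{ij}}$$
if the denominator is nonzero, and $\gamma(i,j)=-1$ otherwise. Write $\Gamma=[\gamma(i,j)]$.

**Remark 4.2.** Lee replaces the ratio by $0$ when $\Sigma_{ii}\mathcal C_{iij}=\Sigma_{ij}\mathcal C_{iii}$, in order to mark that $i\preceq j$. This equation can also hold by coincidence, for example for $(Z+Z_1,Z+Z_2)$ with independent, identically distributed summands. We keep the ratio, which on $\mathcal U$ equals $1$ exactly when $i\preceq j$.

**Proposition 4.3.** *Consider a model on $G\in\mathcal U$ and vertices $i,j,k\in O$.*

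(a) *If $i,j$ have a common ancestor, then $\gamma(i,j)=1/q(\mathrm{LCA}(i,j),i)$. Otherwise $\gamma(i,j)=-1$.*

(b) *If $i,j,k$ have a common ancestor, then $k\in D(\mathrm{LCA}(i,j))$ if and only if $\gamma(i,k)\le\gamma(i,j)$.*

(c) *The vertices $i,j,k$ have a common ancestor if and only if $\mathcal C_{ijk}\ne0$.*

*Proof.* (a) Lee's computation for polytrees carries over. With $h=\mathrm{LCA}(i,j)$, equation (2.1) and Lemma 3.3(a) give
$$\Sigma_{ij}=\beta_{hi}\beta_{hj}\Sigma_{hh},\quad \mathcal C_{iij}=\beta_{hi}^2\beta_{hj}\mathcal C_{hhh},\quad \mathcal C_{ijj}=\beta_{hi}\beta_{hj}^2\mathcal C_{hhh}.$$
Substitution gives the formula. Without a common ancestor, $\Sigma_{ij}=0$.

(b) Both $\mathrm{LCA}(i,j)$ and $\mathrm{LCA}(i,k)$ lie on the path from a common ancestor to $i$. Each of the two conditions says that $\mathrm{LCA}(i,j)\preceq\mathrm{LCA}(i,k)$.

(c) Without a common ancestor, (2.1) gives zero. Otherwise, let $g$ be the higher of the two vertices in (b). The common ancestors of $i,j,k$ are the ancestors of $g$, so $\mathcal C_{ijk}=\beta_{gi}\beta_{gj}\beta_{gk}\mathcal C_{ggg}\ne0$. □

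### 4.1 Maximality of the Unique-Trek Class

We next explain why $\mathcal U$ is the natural class of rivals. A *marginal* of $G$ on $S\subseteq O$ is obtained by the usual reduction [cf. Dai et al., 2026]. First declare $O\setminus S$ latent. Then, while some latent vertex has at most one child, delete it, joining its parents to that child if there is one.

Each step preserves the set of tops of simple treks between two vertices of $S$. Indeed, the deleted vertex cannot be such a top, and a trek through it can bypass it. Conversely, a simple trek uses at most one edge into the child, so it lifts to a simple trek in the previous graph. By Lemma 3.2, $\mathcal U$ is closed under marginalisation.

**Theorem 4.4 (Maximality).** *Let $\mathcal K$ be a class of minimal DAGs that contains the minimal latent polytrees and is closed under marginalisation. The following are equivalent:*

(a) *$\mathcal K\subseteq\mathcal U$.*

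(b) *The observed second and third cumulants determine the graph among all models on graphs in $\mathcal K$.*

(c) *The observed distribution determines the graph among these models.*

(d) *Statement (b) holds after removing, for each graph, a Lebesgue null set of parameters $(\lambda,\omega,\kappa)$.*

*Proof.* On $\mathcal U$, Proposition 4.3 gives
$$D(\mathrm{LCA}(i,j))=\{k:\mathcal C_{ijk}\ne0,\ \gamma(i,k)\le\gamma(i,j)\} \tag{4.1}$$
whenever $\gamma(i,j)>0$. By Lemma 3.3, (a) implies (b). Clearly (b) implies (c) and (d).

Suppose that (a) fails. By Lemma 3.2 and marginalisation, $\mathcal K$ contains a graph $H$ with just two observed vertices, say $1$ and $2$, joined by simple treks with different tops. These tops cannot be $1$ and $2$, so $H$ has a latent vertex. Also, $H$ is not the polytree $1\leftarrow h\to2$.

The vectors $B_v=(\beta_{v1},\beta_{v2})$ satisfy
$$B_v=e_v+\sum_{v\to w}\lambda_{vw}B_w,$$
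where $e_1,e_2$ are the unit vectors and $e_v=0$ for latent $v$. Let $\Omega$ consist of the nonzero multiples of $e_1$, $e_2$ and $e_1+e_2$. For any $x,y\in\Omega$, some $\lambda\neq0$ satisfies $x+\lambda y\in\Omega$. Working in reverse topological order, we can therefore choose nonzero weights so that every $B_v$ lies in $\Omega$.

All three directions occur. Indeed, $B_1$ and $B_2$ are linearly independent, and the last latent vertex has exactly the children $1$ and $2$. Grouping the noise terms by direction gives
$$(X_1,X_2)=(Y_1+Y_3,\ Y_2+Y_3)$$
with independent $Y_1,Y_2,Y_3$. Choose $\kappa$ outside finitely many hyperplanes, so that every $\varepsilon_v$, $X_v$ and $Y_a$ is skewed. The observed distribution then arises both from a model on $H$ and from one on $1\leftarrow h\to2$. Thus (c) fails.

For both graphs, the map from parameters to the seven observed cumulants is a submersion at the point just constructed. Varying $\omega$ and $\kappa$ spans the hyperplane $\mathcal C_{112}=\mathcal C_{122}$. Rescaling $X_2$ by $s$ makes $\mathcal C_{122}-\mathcal C_{112}$ equal to $(s^2-s)\mathbb E[Y_3^3]$, which supplies the last direction at $s=1$. By Fubini's theorem, after null sets of parameters are removed, both images still have full measure near the common value. They intersect, so (d) fails. □

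Formula (4.1) uses cumulants of triples. The rest of the paper asks when $\Gamma$ alone is enough.

**Definition 4.5 (Rigidity).** A model on $G\in\mathcal U$ is *rigid* if every model on a graph in $\mathcal U$ with the same matrix $\Gamma$ has graph $G$.

### 4.2 Example: A Star and a Projective Plane

Let $\mathrm{Ga}(\theta)$ be the centred gamma distribution with shape $\theta$ and scale one. Its variance is $\theta$, its third moment is $2\theta$, and shapes add under convolution. For $c>1$, consider the star
$$X_i=Z+\varepsilon_i,\qquad Z\sim\mathrm{Ga}(1),\quad \varepsilon_i\sim\mathrm{Ga}(c-1).$$
Its squared edge correlations are $1/c$.

A *linear space* on $O$ is a family of subsets of size at least two, called lines, such that any two points lie on exactly one line. Suppose that point $i$ lies on $r_i<c$ lines, and put
$$X_i'=\sum_{\ell\ni i}Z_\ell+\varepsilon_i',\qquad Z_\ell\sim\mathrm{Ga}(1),\quad\varepsilon'_i\sim\mathrm{Ga}(c-r_i).$$
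This is a unique-trek model with the same bivariate distributions as the star. For a prime power $m$, the projective plane of order $m$ thus shows that the star with $m^2+m+1$ leaves is not rigid when $c>m+1$.

## 5 Recovery Above the Threshold

**Definition 5.1.** Let $b\ge2$ be an integer and $0<\eta<1$. A *$(b,\eta)$-model* is a model on a graph in $\mathcal U$ in which every latent vertex has at least $b$ children and absolute correlation at least $\eta$ with each child.

Throughout, put $c=\eta^{-2}$ and
$$N_0=\lceil c\rceil-1,\qquad N_s=\lceil(c-1)c^s\rceil-1\ \ (s\ge1),\qquad \sigma_b(c)=\sum_{s\ge1}N_sb^{-s}. \tag{5.1}$$
The number $N_s$ will bound how many substitutes for a hidden cause can attach to a vertex $s$ levels below one of its children. Both sides of the threshold come from comparing $\sigma_b(c)$ with $1$.

### 5.1 Comparing Two Models

Fix models on $G,G'\in\mathcal U$ with the same matrix $\Gamma$, and mark quantities of $G'$ by primes. The same observed pairs have a common ancestor in both graphs. If a triple $i,j,k$ has a common ancestor in each graph, Proposition 4.3(b) gives
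$$k\in D(\mathrm{LCA}(i,j))\iff k\in D'(\mathrm{LCA}'(i,j)). \tag{5.2}$$

Call a vertex of either graph *intact* if its observed descendants have a common ancestor in the other graph. Descendants of intact vertices are intact. Observed vertices are intact, since $D(i)=\{k:\gamma(i,k)=1\}=D'(i)$.

**Lemma 5.2.** *To each intact vertex $u$ of $G$ corresponds a vertex $\phi(u)$ of $G'$ with the following properties.*

(a) *If $\mathrm{LCA}(i,j)=u$, then $\mathrm{LCA}'(i,j)=\phi(u)$. Moreover, $t\preceq\phi(u)$ if and only if $D(u)\subseteq D'(t)$.*

(b) *If $u\preceq v$, then $\phi(u)\preceq\phi(v)$ and $q'(\phi(u),\phi(v))=q(u,v)$. Also $\phi(i)=i$ for $i\in O$.*

(c) *If $h\preceq u$, then $D'(\phi(u))\cap D(h)=D(u)$.*

*Proof.* Let $\mathrm{LCA}(i,j)=u$. By (5.2), $\mathrm{LCA}'(i,j)$ is a common ancestor of $D(u)$ in $G'$. Every common ancestor of $D(u)$ in $G'$ precedes it, by Lemma 3.3(a). It therefore does not depend on the pair, and we call it $\phi(u)$. This proves (a), the order relation in (b), and $\phi(i)=i$.

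Lemma 3.3(b) and Proposition 4.3(a) give $q'(\phi(u),i)=q(u,i)$ for every $i\in D(u)$. Multiplicativity then completes (b).

For (c), let $k\in D'(\phi(u))\cap D(h)$. Then (5.2) applies to $i,j,k$ and gives $k\in D(u)$. The other inclusion follows from (a). □

**Lemma 5.3 (Tiling).** *Let $x\ne y$ be intact children of a vertex $h$ of $G$. Partition $D(x)\times D(y)$ according to the value of $\mathrm{LCA}'$. Each class, called a tile, has the form $D(u)\times D(w)$ with $x\preceq u$ and $y\preceq w$. Its vertex $t$ is a proper ancestor of $\phi(u)$ and $\phi(w)$, and*
$$q'(t,\phi(u))=q(h,u),\qquad q'(t,\phi(w))=q(h,w). \tag{5.3}$$
*Let $n(u)$ count the tiles with first side $D(u)$. Then $n(x)q(h,x)<1$. If $u\ne x$ has parent $z$ in $T_x$, then*
$$n(u)\,q(h,u)+q(z,u)<1. \tag{5.4}$$
*The same bounds hold for second sides.*

*Proof.* Let $(i,j)\in D(x)\times D(y)$ and $t=\mathrm{LCA}'(i,j)$. Put $A=D'(t)\cap D(x)$, and let $u$ be the lowest common ancestor of $A$ in $T_x$. Then $u=\mathrm{LCA}(k,l)$ for some $k,l\in A$, so $t\preceq\mathrm{LCA}'(k,l)=\phi(u)$. Hence $D(u)\subseteq A$, and therefore $A=D(u)$. Similarly, $D'(t)\cap D(y)=D(w)$ for some $w$.

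By Lemma 5.2(c), $j\notin D'(\phi(u))$ and $i\notin D'(\phi(w))$. Thus $\phi(u)$ and $\phi(w)$ differ from $t$. They lie on the paths from $t$ to $i$ and to $j$, and so under different children of $t$. Every pair in $D(u)\times D(w)$ consequently has lowest common ancestor $t$ in $G'$, which identifies the class. Since
$$q'(t,i)=1/\gamma(i,j)=q(h,i),$$
division by $q'(\phi(u),i)=q(u,i)$ gives the first equation in (5.3). The second is symmetric.

By (5.3), the vertices of the $n(u)$ tiles are pairwise incomparable. Lemma 3.4 gives the bound for $u=x$.

If $u\neq x$, then $\phi(z)$ is another proper ancestor of $\phi(u)$, with $q'(\phi(z),\phi(u))=q(z,u)$. It is incomparable with each of these tile vertices $t$. Indeed, $t\preceq\phi(z)$ would imply $D(z)\subseteq D(u)$. By Lemma 5.2(c), $\phi(z)\preceq t$ would imply $D(w)\subseteq D(z)$. Both are false, and Lemma 3.4 gives (5.4). □

### 5.2 The Rigidity Theorem

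**Theorem 5.4.** *Every $(b,\eta)$-model is rigid provided that*
$$b>N_0^2-N_0+1\qquad\text{and}\qquad \sigma_b(c)<1-\frac{N_0}{b(b+1-N_0)}. \tag{5.5}$$

*Proof.* Let $G$ carry a $(b,\eta)$-model, and let $G'\in\mathcal U$ carry any model with the same $\Gamma$. The first condition implies $N_0<b$.

Steps 1 and 2 show, by induction in reverse topological order, that every vertex of $G$ is intact. Let $h$ be a latent vertex whose children are intact.

*Step 1: for distinct children $x,y$ of $h$, the set $D(x)\times D(y)$ is a single tile.*

Select $b$ children of each latent vertex. Starting at $x$, move to a uniformly chosen selected child until the current vertex is observed. Let $\mu$ be the distribution of the endpoint, and define $\nu$ in the same way from $y$. Write $\mu_u=\mu(D(u))$ and $\nu_w=\nu(D(w))$.

Suppose that $u$ lies $s\ge1$ levels below $x$ and $\mu_u>0$. Then $\mu_u=b^{-s}$, and every edge on the path from $h$ to $u$ leaves a latent vertex. Hence (5.4) gives
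$$n(u)<\frac1{q(h,z)}\Big(\frac1{q(z,u)}-1\Big)\le c^s(c-1).$$
Thus $n(u)\le N_s$. Likewise $n(x)\le N_0$, and the same bounds hold below $y$.

Assume that there is more than one tile. A tile with first side $D(x)$ intersects any tile with second side $D(y)$, so these two types cannot both occur. By symmetry, assume that no tile has second side $D(y)$. The tiles with first side $D(x)$ then cover a set $D(x)\times W$ with
$$\alpha:=\nu(W)\le N_0/b .$$

Consider the remaining tiles $D(u)\times D(w)$ of positive measure. Both $u$ and $w$ have depth at least one, and $D(w)$ avoids $W$. At a fixed depth, the sets $D(u)$ are disjoint, as are the sets $D(w)$. Summing over these tiles, depth by depth, gives
$$\sum\mu_u\nu_w=1-\alpha,\qquad \sum\mu_u^2\le\sigma_b(c),\qquad \sum\nu_w^2\le(1-\alpha)\sigma_b(c).$$

Both $\mu_u$ and $\nu_w$ are powers of $b$, so $(\mu_u-\nu_w)(\mu_u-b\nu_w)\ge0$. Equivalently,
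$$(b+1)\mu_u\nu_w\le\mu_u^2+b\nu_w^2 .$$
Summation yields
$$\sigma_b(c)\ \ge\ \frac{(b+1)(1-\alpha)}{1+b(1-\alpha)}\ =\ 1-\frac{\alpha}{1+b(1-\alpha)}\ \ge\ 1-\frac{N_0}{b(b+1-N_0)},$$
contrary to (5.5).

*Step 2: $h$ is intact.*

Let $t_{xy}$ be the vertex of the single tile in Step 1. For each such vertex $t$, let $\ell(t)$ be the set of children $z$ of $h$ with $t\preceq\phi(z)$.

If $t=t_{xy}$ and $z\in\ell(t)\setminus\{x\}$, then $t\preceq t_{xz}$. Both vertices have squared correlation $q(h,x)$ with $\phi(x)$, so $t=t_{xz}$. Applying this observation twice shows that $t_{zz'}=t$ for all distinct $z,z'\in\ell(t)$. The sets $\ell(t)$ therefore form a linear space on the children of $h$. By (5.3) and Lemma 3.4, each point lies on at most $N_0$ lines.

Suppose that no line contains all the points. A point outside a given line is joined to the points of that line by distinct lines, so each line has at most $N_0$ points. Counting along the lines through one point gives $b\le1+N_0(N_0-1)$, contrary to (5.5).

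Hence some $t$ is an ancestor of $\phi(x)$ for every child $x$ of $h$. As $h$ is latent, $D(h)\subseteq D'(t)$. This completes the induction.

*Step 3: every vertex of $G'$ is intact.*

The map $\phi$ is now defined on all of $G$. It is onto by Lemmas 3.3(b) and 5.2(a). If $\phi(u)$ is intact, then Lemma 5.2(a), applied in both directions, gives $D(u)=D'(\phi(u))$.

Suppose that some vertex $h'$ of $G'$ is not intact, and choose it so that its proper descendants are intact. The set $\mathcal T=\phi^{-1}(h')$ is nonempty and consists of latent vertices.

We claim that each observed $j$ has at most $N_0$ ancestors in $\mathcal T$. Let $t_1,\dots,t_m$ be these ancestors, and let $u_a$ be the child of $t_a$ on the path to $j$. By Lemma 5.2(b), each $\phi(u_a)$ lies strictly below $h'$ on the path to $j$. The sets $D(u_a)=D'(\phi(u_a))$ are therefore nested, so the $u_a$ are totally ordered. Say that $u_1$ is the lowest.

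The numbers $q(t_a,j)=q'(h',j)$ are all equal. Hence
$$q(t_a,u_1)=q(t_1,u_1)\ge1/c\qquad\text{for all }a.$$
Lemma 3.4 gives $m<c$, proving the claim.

Now fix $t\in\mathcal T$. Since $h'$ is not intact, there is $j\in D'(h')\setminus D(t)$. Choose observed $i_1,\dots,i_b$ under distinct children of $t$. Their pairwise lowest common ancestors in $G'$ equal $h'$, so they lie under distinct children of $h'$. For at least $b-1$ indices $a$, we thus have $\mathrm{LCA}'(i_a,j)=h'$, which means
$$r_a:=\mathrm{LCA}(i_a,j)\in\mathcal T .$$

These $r_a$ differ from $t$, because $j\notin D(t)$. They are also distinct. Indeed, $r_a=r_{a'}$ with $a\ne a'$ would give $r_a\preceq t$, and $q(r_a,i_a)=q(t,i_a)$ would then force $r_a=t$.

Applying the claim to $j$ gives $N_0\ge b-1$. Applying it to one of these $i_a$ gives $N_0\ge2$. But (5.5) then implies $b-1>N_0(N_0-1)\ge N_0$, a contradiction.

All vertices of both graphs are therefore intact, so the same triples have common ancestors in both. By (5.2) and Lemma 3.3, $G=G'$. □

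**Corollary 5.5.** *Every $(b,\eta)$-model is rigid if $\eta^{-4}\le b-b^{-1/2}$. It is also rigid if $\eta\ge0.83$.*

*Proof.* In the first case, $N_0^2-N_0+1\le N_0^2<c^2<b$. Since $N_s<(c-1)c^s$,
$$1-\sigma_b(c)>1-\frac{c(c-1)}{b-c}=\frac{b-c^2}{b-c}\ge\frac{c}{b(b-c)}>\frac{N_0}{b(b+1-N_0)} .$$

In the second case it suffices to take $b=2$ and $\eta=0.83$, so that $c<1.46$. Then $N_0=1$ and $N_1=N_2=0$. Moreover,
$$\sigma_2(c)\le0.46\cdot\frac{0.73^3}{0.27}<\frac34,$$
so (5.5) holds. □

**Remark 5.6.** The corollary covers graphs far from polytrees. Take $b+1$ latent sources and give each pair of them its own observed child. With unit weights and unit noise variances, $\eta^{-4}=9$, so the model is rigid for $b\ge10$. Here every observed variable has two latent parents.

## 6 Indistinguishable Models Below the Threshold

### 6.1 Replacing the Root by a Prefix Code

We now construct nontrivial tilings for all pairs of branches simultaneously. The construction combines the finite-field Latin squares of Bose [1938] with Kraft's theorem [Cover and Thomas, 2006, Thm. 5.2.1].

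We use Kraft's theorem in the following form. Suppose that nonnegative integers $n_1,\dots,n_d$ satisfy $\sum_s n_sb^{-s}=1$. Then there is a set $\mathcal Z$ of words over $b$ letters, with $n_s$ words of length $s$, such that each word of length at least $d$ has exactly one prefix in $\mathcal Z$.

**Theorem 6.1.** *Let $b$ be a prime power, and suppose that $\sigma_b(\eta^{-2})>1$. Let $G$ be a complete $b$-ary rooted tree of sufficiently large depth, with exactly its $p$ leaves observed. Then there is a graph $G'\in\mathcal U$ with the following properties.*

(a) *Every latent vertex of $G'$ has $b$ children, and every vertex has at most $p/b$ observed descendants.*

(b) *For any prescribed edge correlations on $G$ in $(0,\eta]$, there are a model on $G$ with these correlations and a model on $G'$ whose observed bivariate distributions all coincide. Both have centred gamma noise.*

*In particular, no model on $G$ whose absolute edge correlations are all at most $\eta$ is rigid.*

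*Proof.* Let $d$ be the least integer with $\sum_{s\le d}N_sb^{-s}\ge1$. Put $n_s=N_s$ for $s<d$, put $n_s=0$ for $s>d$, and put
$$n_d=b^d\Big(1-\sum_{s<d}N_sb^{-s}\Big).$$
These are integers with $0\le n_s\le N_s$ and $\sum_sn_sb^{-s}=1$. Let $\mathcal Z$ be a corresponding set of words over the field $\mathbb F_b$.

*The graph.* Let $G$ have root $h$ and depth $H+1$, where $H\ge d$. Label its other vertices by pairs $(a,w)$, where $a\in\mathbb F_b$ names the branch and $w$ is a word of length at most $H$. Children are obtained by appending a letter to $w$.

To form $G'$, delete $h$. For each $\zeta\in\mathcal Z$ and each word $\xi$ of the same length, add a latent source $t_{\xi,\zeta}$ with children
$$(a,\ \xi+a\zeta),\qquad a\in\mathbb F_b,$$
where arithmetic is coordinatewise. Property (a) holds because all words in $\mathcal Z$ are nonempty. A vertex $(a,w)$ with $|w|=s\ge1$ gains exactly $n_s$ parents, one for each word in $\mathcal Z$ of length $s$.

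Take leaves $(a,w)$ and $(a',w')$ with $a\ne a'$, and put
$$\bar\zeta=\frac{w-w'}{a-a'},\qquad\bar\xi=w-a\bar\zeta .$$
The source $t_{\xi,\zeta}$ is an ancestor of both leaves exactly when $\zeta$ and $\xi$ are prefixes of $\bar\zeta$ and $\bar\xi$. The leaves therefore have exactly one common ancestor.

For two leaves in the same branch, no new source is the top of a simple trek, since it has only one child in that branch. Their simple trek is the one in $G$. By Lemma 3.2, $G'\in\mathcal U$.

*The distributions.* Let $\rho_{zu}$ be the prescribed correlations. Put $\theta_h=1$ and $\theta_u=\theta_z/\rho_{zu}^2$ along each edge $z\to u$ of $G$. Give all edges of both graphs weight one.

On $G$, take $\varepsilon_h\sim\mathrm{Ga}(1)$ and $\varepsilon_u\sim\mathrm{Ga}(\theta_u-\theta_z)$. Then $X_u\sim\mathrm{Ga}(\theta_u)$, and the edge correlations are as prescribed.

On $G'$, choose the noise as follows:

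- each new source has noise $\mathrm{Ga}(1)$;
- each former child $u$ of $h$ has noise $\mathrm{Ga}(\theta_u)$;
- each $u=(a,w)$ with $|w|=s\ge1$ and tree parent $z$ has noise $\mathrm{Ga}(\theta_u-\theta_z-n_s)$.

The last shape is positive, because
$$\theta_u-\theta_z=\theta_z(\rho_{zu}^{-2}-1)\ge c^s(c-1)>n_s .$$
Distinct parents of a vertex of $G'$ have disjoint ancestor sets. By induction, $X'_u\sim\mathrm{Ga}(\theta_u)$ at every retained vertex $u$. In particular, all variables are skewed.

Fix distinct leaves $i,j$, and let $\theta=\theta_{\mathrm{LCA}(i,j)}$. In each model, the variable at their lowest common ancestor has distribution $\mathrm{Ga}(\theta)$. This includes leaves in different branches, for which $\theta=1$. Each leaf is the sum of the noises of its ancestors. Thus, in both models, the pair has the distribution of
$$(Y+Y_i,\ Y+Y_j),$$
where $Y,Y_i,Y_j$ are independent centred gamma variables with shapes $\theta$, $\theta_i-\theta$ and $\theta_j-\theta$. This proves (b).

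Finally, by Proposition 4.3(a), the matrix $\Gamma$ of any model on $G$ depends only on its squared edge correlations. This gives the last assertion. □

### 6.2 Location of the Threshold

Let $\eta_b$ be the infimum of those $\eta$ for which every $(b,\eta)$-model is rigid.

**Corollary 6.2 (Critical edge weight).** *For a prime power $b$, Theorem 6.1 applies whenever $\eta^{-4}\ge b+1$. For $b=2$, it applies whenever $\eta\le0.81$. Consequently,*
$$b-b^{-1/2}\ \le\ \eta_b^{-4}\ \le\ b+1\qquad\text{for every prime power }b,$$
*and $0.81\le\eta_2\le0.83$. As $b\to\infty$ through all integers, $\eta_b=(1+o(1))\,b^{-1/4}$.*

*Proof.* The function $\sigma_b$ is nondecreasing, and $N_s\ge(c-1)c^s-1$. At $c=\sqrt{b+1}$, this gives
$$\sigma_b(c)\ge\frac{c(c-1)}{b-c}-\frac1{b-1}=1+\frac1{b-c}-\frac1{b-1}>1 .$$

For $b=2$, take $c=1.524<0.81^{-2}$. Then $(N_1,\dots,N_5)=(0,1,1,2,4)$, and
$$\sigma_2(c)\ge\frac58+0.524\cdot\frac{0.762^6}{0.238}-\frac1{32}>1.02 .$$

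Taking all edge correlations equal to $\eta$ in Theorem 6.1 gives a $(b,\eta)$-model that is not rigid. Together with Corollary 5.5, this proves the stated bounds.

Finally, $\eta_b$ is nonincreasing in $b$, and the least prime at least $b$ is $(1+o(1))b$ by the prime number theorem. Since Corollary 5.5 holds for every $b$, the asymptotic statement follows. □

**Remark 6.3 (Generic parameters).** The trees in Theorem 6.1 fill an open set of edge correlations, but their rivals have tied parameters. The theorem thus does not contradict results in which every candidate model is assumed generic. However, generic perturbations of the rival have discrepancy matrices arbitrarily close to that of the tree. For these trees, no positive stability gap of the kind sought in Lee [2026, Remark 5.5] exists within $\mathcal U$, even against generic rivals.

**Remark 6.4 (Stars).** Consider the star of Section 4.2 with $b=m^2+m+1$ leaves, where $m$ is a prime power. For a star, Steps 1 and 3 of Theorem 5.4 hold automatically. Step 2 gives rigidity when $c\le m+1$. By the projective plane example, this star is rigid exactly when $\eta^{-4}\le b+m$.

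For $b=7$, the star is thus rigid up to $\eta^{-4}=9$, whereas deep trees already fail at $\eta^{-4}=8$. A single latent layer therefore does not determine the threshold.

## 7 Conclusion

Among models with skewed variables, the polytree assumption can be relaxed to uniqueness of treks, and no larger class closed under marginalisation is identifiable. On this class, covariances and the full third cumulant tensor always determine the graph.

The pairwise discrepancy matrix does so above a critical edge correlation asymptotic to $b^{-1/4}$. For prime powers $b$, a different pairwise statistic, including cumulants of any order, could raise the guaranteed value of $\eta^{-4}$ from $b-b^{-1/2}$ to at most $b+1$.

These are statements about identifiability. We have not given a sample-size bound, or an efficient algorithm that recovers a general unique-trek graph from $\Gamma$ alone. The exact value of $\eta_2$ also remains open, as does whether $\eta_b^{-4}=b+O(1)$ for all integers $b$.
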